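# Persuasion Through Simulation Without Learning the Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian persuasion with $n$ actions and known utilities in $[0,1]$. The receiver holds a correct belief about the state, which the sender does not know. Before committing to a messaging policy, the sender may query a simulator of the receiver. We compare her with a sender who knows the belief and whose recommendations must be best responses by a margin $\gamma$.

In every such game, $O(n\log n/(\epsilon\gamma^2))$ queries bring her within $\epsilon$ of this benchmark, regardless of the number of states or receiver types. If each state has a best action with a known gap $g$, then $O(n^4\log n\cdot\log(n/\epsilon\gamma g))$ queries also suffice. For small constant $\epsilon$ and small $\gamma\ge n^{-1/2}$, the first bound is tight up to logarithmic factors, even among arbitrary oracles with $n$ possible answers. If the receiver's utility is unknown, a number of queries linear in the number of states can be necessary.

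## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a rule for disclosing information about a state, and a receiver acts on what he learns. The best rule depends on what the receiver already believes. A platform deciding how to present its products may understand its customers' tastes well and still not know what they have read elsewhere.

Harris, Immorlica, Lucier, and Slivkins (2023) proposed giving the sender a *simulation oracle*. She describes a messaging policy and a message, and the oracle reports what the receiver would do. They optimize the sender's queries when the action is binary and the types are totally ordered, so that each query is a threshold on a line. They leave open the case of three or more actions, with known utilities and general beliefs.

In that case the unknown is a distribution over $W$ states, and $W$ may be enormous. One can estimate the distribution state by state and then optimize, as Li and Lin (2025) do. This takes at least one query for all but one of the states. We ask whether persuading the receiver is cheaper than learning what he believes.

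**Our model and results.** We keep the protocol of Harris et al.: all queries precede commitment, and the receiver best responds exactly. Both utility functions are known and otherwise arbitrary. The belief is arbitrary and correct. Our benchmark $\mathrm{OPT}_\gamma$ is the payoff of a fully informed sender whose recommendations beat every alternative by $\gamma$.

1. In every game, $O(n\log n/(\epsilon\gamma^2))$ queries secure $\mathrm{OPT}_\gamma-\epsilon$. The computation is linear in $W$ per query (Theorem 3.1).
2. If each state has a best action with known gap $g$, then $O(n^4\log n\cdot\log(n/\epsilon\gamma g))$ queries secure the same payoff (Theorem 3.5). This result bounds queries only.
3. For $n\ge8$ and $\gamma$ below an absolute constant, even loss $1/8$ can require $\Omega(n\min\{n,\gamma^{-2}\}/\log n)$ queries. This holds for every oracle with $n$ possible answers (Theorem 4.1).

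Thus, for small constant loss and small $\gamma\ge n^{-1/2}$, the worst-case query complexity is $\widetilde\Theta(n/\gamma^2)$. In this range, the arbitrary partition queries of Harris et al. with $n$ cells save at most logarithmic factors over simulation.

Under a standard strict-feasibility condition, $\mathrm{OPT}_\gamma$ converges to the unrestricted full-information value. Once the budget reaches our bounds, a single querying policy is then nearly optimal for every prior over types satisfying the condition (Corollary 3.6). This answers the question of Harris et al. for such budgets. We do not optimize over smaller budgets.

The first algorithm runs multiplicative weights separately in each state. The simulator supplies a violated incentive constraint, and the belief appears only in the analysis. The second algorithm searches over the $n(n-1)$ Lagrange multipliers of these constraints. Its main ingredient turns best responses into sign tests for expectations, although the sender cannot control which deviation the receiver chooses.

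### 1.1 Additional Related Work

**Unknown beliefs.** Li and Lin (2025) is the closest work on general action sets. Assuming full support, unique best actions, and no dominated actions, they estimate $W-1$ probability ratios by binary search. For binary actions with a sender-preferred action, they need to search over only one parameter. Our bounds remove the dependence on $W$ for every number of actions. Li and Lin (2026) extend ratio estimation to strategic receivers with subjective beliefs.

Bacchiocchi et al. (2024) also allow unknown utilities, at a cost that can be exponential in the size of the game. Vurankaya and Topcu (2026) learn the private signal structure of a binary-action receiver, with regret polynomial in $W$. Without queries, optimal persuasion of a privately informed receiver is NP-hard (Hossain et al., 2024).

**Samples from the prior.** Dughmi and Xu (2016) avoid dependence on $W$ by sampling states from the prior. Their recommendations are only approximately incentive compatible. Our sender has no samples, and her payoff is evaluated under exact best responses.

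**Techniques.** The Lagrangian form of optimal policies is developed by Dughmi, Niazadeh, Psomas, and Weinberg (2019). Zhang et al. (2023) solve known information design problems by no-regret learning against a deviator. Our first algorithm follows that approach, using the exponential potential of Freund and Schapire (1997) and a perceptron-style margin argument. Our second uses approximate centroid cuts, as in Bertsimas and Vempala (2004). It recovers gradient directions from signs, as in Karabag, Neary, and Topcu (2021) and Zhang and Li (2024).

## 2 Setting and Background

There is a finite set $\Omega$ of $W$ states and a set $[n]$ of $n\ge2$ actions. Action $a$ gives the receiver $u_a(\omega)\in[0,1]$ and the sender $v_a(\omega)\in[0,1]$. The sender knows these functions.

The state and the receiver's private type are drawn from a joint prior. We identify a type with the conditional distribution $p$ of the state given that type, and write $\mathbb E$ for expectation under $p$. Our upper bounds hold for each $p$ separately, so the sender need not know the joint prior.

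A message is described by its *slice* $x:\Omega\to[0,1]$, the probability of sending it in each state. A *messaging policy* $\sigma$ is a finite family of slices summing to $1$.

**Definition 2.1 (Simulation Oracle).** Given a slice $x$, the oracle returns the receiver's response
$$R(x)\in\arg\max_a\mathbb E[xu_a].$$
Ties are broken by any fixed rule with $R(cx)=R(x)$ for $c>0$.

By rescaling, the sender can query any bounded nonnegative function. The interaction has three steps:

1. The sender makes adaptive queries.
2. She publicly commits to a messaging policy $\sigma$.
3. She observes the state and sends a message, and the receiver responds according to $R$.

Her payoff is $U(\sigma)=\sum_{x\in\sigma}\mathbb E[x\,v_{R(x)}]$.

**Definition 2.2 (Benchmark).** For $\gamma\ge0$, let $\mathrm{OPT}_\gamma$ be the supremum of $\sum_a\mathbb E[x_av_a]$ over slices with $\sum_ax_a\le1$ and
$$\mathbb E[x_a(u_a-u_b-\gamma)]\ge0\qquad\text{for all }a\ne b.\tag{1}$$

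Unassigned probability can always be used to recommend the receiver's best action in each state. By the revelation principle, $\mathrm{OPT}:=\mathrm{OPT}_0$ is therefore the usual full-information value. No querying policy can exceed it.

### 2.1 Preliminaries

For multipliers $\lambda=(\lambda_{ab})_{a\ne b}\ge0$, define the *scores*
$$s_a^\lambda=v_a+\sum_{b\ne a}\lambda_{ab}(u_a-u_b-\gamma).$$

**Lemma 2.3.** For every $\lambda\ge0$, we have $\mathrm{OPT}_\gamma\le\mathbb E\max\{0,s_1^\lambda,\dots,s_n^\lambda\}$.

*Proof.* By (1), $\sum_a\mathbb E[x_av_a]\le\mathbb E\sum_ax_as_a^\lambda$. Now use $x_a\ge0$ and $\sum_ax_a\le1$. ∎

Say that $p$ has *slack* $\rho>0$ if some slices with $\sum_ay_a\le1$ satisfy $\mathbb E[y_a(u_a-u_b)]\ge\rho$ for all $a\ne b$. The sender need not know these slices.

**Lemma 2.4.** If $p$ has slack $\rho\ge\gamma$, then $\mathrm{OPT}_\gamma\ge\mathrm{OPT}-\gamma/\rho$.

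*Proof.* If $(x_a)$ is feasible for margin $0$, then $(1-\gamma/\rho)x_a+(\gamma/\rho)y_a$ satisfies (1). ∎

## 3 Computing Querying Policies

Throughout this section, $\epsilon,\gamma\in(0,1/2]$. Both algorithms are deterministic. They convert functions $S_1,\dots,S_n$ on $\Omega$ into the *softmax policy*
$$\sigma_a=\frac{e^{S_a}}{1+\sum_be^{S_b}},\qquad\sigma_0=1-\sum_{a\in[n]}\sigma_a.$$
Recommendation $a\in[n]$ is *disobeyed* if $R(\sigma_a)\ne a$. Let $P(\sigma)$ be the total probability of disobeyed recommendations. Since $v_a\in[0,1]$,
$$\sum_{a\in[n]}\mathbb E[\sigma_av_a]\le U(\sigma)+P(\sigma).\tag{2}$$

### 3.1 A Near-Linear Number of Queries

**Algorithm 1.** Set $\eta=\gamma/16$, $\kappa=\gamma^2/64$, and $N=\lceil\ln(n+1)/(\kappa\epsilon)\rceil$. Start with $S_a\equiv0$. For $t=1,\dots,N$:

1. Add $\kappa v_a$ to each $S_a$. Let $\sigma^t$ be the resulting softmax policy.
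2. Query $b_a=R(\sigma_a^t)$ for each $a\in[n]$.
3. For each $a$ with $b_a\ne a$, add $\eta(u_a-u_{b_a}-\gamma)$ to $S_a$.

Commit to the policy that draws $t$ uniformly, draws a message from $\sigma^t$, and announces both.

**Theorem 3.1.** For every game and every belief, Algorithm 1 makes $O(n\log n/(\epsilon\gamma^2))$ queries and obtains payoff at least $\mathrm{OPT}_\gamma-\epsilon$. It uses $O(W)$ arithmetic operations and exponentiations per query.

*Proof.* Consider the potential $\Phi=\mathbb E\ln(1+\sum_ae^{S_a})$, which starts at $\ln(n+1)$.

By convexity, the increase in Step 1 is at most the directional derivative at the end of that step. By (2), this is
$$\kappa\sum_a\mathbb E[\sigma_a^tv_a]\le\kappa U(\sigma^t)+\kappa P(\sigma^t).$$

For a disobeyed $a$, write $z_a=\eta(u_a-u_{b_a}-\gamma)$, so $|z_a|\le2\eta$. Since $b_a$ is a best response,
$$\mathbb E[\sigma_a^tz_a]\le-\tfrac12\eta\gamma\,\mathbb E[\sigma_a^t].\tag{3}$$
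(The spare factor $1/2$ is used in Section 3.3.) Using $\ln(1+y)\le y$ and $e^z-1\le z+z^2$ for $|z|\le1$, the change in Step 3 is
$$\mathbb E\ln\Big(1+\sum_{a:\,b_a\ne a}\sigma_a^t(e^{z_a}-1)\Big)\le\Big(-\frac{\eta\gamma}2+4\eta^2\Big)P(\sigma^t)=-\kappa P(\sigma^t).$$

The disobedience terms cancel. At the end,
$$\Phi\le\ln(n+1)+\kappa\sum_tU(\sigma^t).$$
The final functions have the form $S_a=\kappa Ns_a^\lambda$ for some $\lambda\ge0$, so Lemma 2.3 gives $\Phi\ge\kappa N\,\mathrm{OPT}_\gamma$. Hence
$$\frac1N\sum_tU(\sigma^t)\ge\mathrm{OPT}_\gamma-\epsilon.$$
The committed policy has slices $\sigma_a^t/N$, so its payoff is the left side. ∎

### 3.2 Logarithmic Dependence on the Margin and the Loss

Fix $g\in(0,1]$ and define the disjoint *pieces*
$$\Omega_a=\{\omega:u_a(\omega)-u_b(\omega)\ge g\text{ for all }b\ne a\}.$$
Empty pieces are ignored. Write $p_a=p(\Omega_a)$, and let $\mathbb E_a$ denote expectation conditional on $\Omega_a$. The probability of a near-tie is $\beta=1-\sum_ap_a$. The next three lemmas assume $\beta=0$, and Theorem 3.5 treats general $\beta$.

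We first reduce persuasion to a convex program in $n(n-1)$ variables. We then implement sign tests with the simulator and use them to solve the program.

**From Multipliers to Messages.** Set
$$\theta=\frac{\epsilon}{2\ln(n+1)},\qquad M=\frac{2n}\gamma,\qquad\alpha=\frac{\theta\epsilon^2}{8M^2}.$$
On the box $\Lambda=[0,1/\gamma]^{n(n-1)}$, define
$$\ell(\lambda,\omega)=\theta\ln\Big(1+\sum_ae^{s_a^\lambda(\omega)/\theta}\Big),\qquad L(\lambda)=\mathbb E\,\ell(\lambda,\cdot),\qquad L^*=\min_\Lambda L.$$
Let $\sigma^\lambda$ be the softmax policy for $S_a=s_a^\lambda/\theta$. The known function $\ell$ is convex in $\lambda$, takes values in $[0,M]$, and satisfies
$$\partial\ell/\partial\lambda_{ab}=\sigma_a^\lambda(u_a-u_b-\gamma).$$
In particular, $\|\nabla_\lambda\ell\|_1\le2n$.

**Lemma 3.2.** If $\lambda\in\Lambda$ and $L(\lambda)\le L^*+\alpha$, then $U(\sigma^\lambda)\ge L(\lambda)-\epsilon$.

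*Proof.* Define $\lambda'\in\Lambda$ by setting $\lambda'_{ab}=1/\gamma$ when $b=R(\sigma_a^\lambda)\ne a$, and zero otherwise. The best-response inequalities give
$$\langle\nabla L(\lambda),\lambda'\rangle\le-P(\sigma^\lambda).$$

Each score changes by at most $M$ between $\lambda$ and $\lambda'$. Along this segment, the second derivative of $\ell$ is a variance of these changes divided by $\theta$, so it is at most $M^2/\theta$. For $h\in(0,1]$,
$$-\alpha\le L(\lambda+h(\lambda'-\lambda))-L(\lambda)\le h\langle\nabla L(\lambda),\lambda'-\lambda\rangle+\frac{h^2M^2}{2\theta}.$$
Taking $h=\theta\epsilon/(2M^2)$ gives $\langle\nabla L(\lambda),\lambda\rangle\le\epsilon/2-P(\sigma^\lambda)$.

Finally, $\ell$ equals $\sum_a\sigma_a^\lambda s_a^\lambda$ plus $\theta$ times the entropy of $\sigma^\lambda$. The latter term is at most $\epsilon/2$. By (2),
$$L(\lambda)\le\sum_a\mathbb E[\sigma_a^\lambda v_a]+\langle\nabla L(\lambda),\lambda\rangle+\frac\epsilon2\le U(\sigma^\lambda)+\epsilon.\qquad∎$$

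**From Best Responses to Sign Tests.** A *sign test on piece $a$ with tolerance $\delta$* takes a function $\phi:\Omega_a\to[-1,1]$. It returns one of the statements "$\mathbb E_a\phi\ge-\delta$" and "$\mathbb E_a\phi\le\delta$", and the returned statement must be true.

A natural implementation starts at a slice where the receiver is indifferent and perturbs it by $\phi$. The difficulty is that a third action may take over, in which case the answer concerns a different expectation. We control this by ranking the competing actions by geometric means.

**Lemma 3.3.** Let $0<\delta\le\min\{g,1/(100n)\}$. With $O(n^2\log(1/\delta))$ queries, the sender obtains one of the following:

- (i) an action $c$ with $p_c\ge1-\delta$;
- (ii) a set $J$ of pieces of positive probability, and a probability vector $\mu$ supported on $J$ with $\sum_a|\mu_a-p_a|\le\delta$.

In case (ii), any $N$ adaptive sign tests with tolerance $\delta$ on pieces in $J$ take at most $2N+2n^2$ further queries.

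*Proof.*

*Step 1: finding the heavy pieces.* Consider the query $\mathbf 1_{\Omega_a}+t\mathbf 1_{\Omega_c}$ for $a\ne c$. Answer $a$ implies $p_a\ge tgp_c$. Any other answer implies $gp_a\le tp_c$.

Make this query for all ordered pairs with $t=g/2$. The action of a heaviest piece is returned whenever that piece has coefficient $1$. Choose any $c$ with this property. Then $p_c\ge g^2/(2n)\ge\delta^3$.

Next query $\mathbf 1_{\Omega_a}+\delta^3\mathbf 1_{\Omega_c}$ for each $a\ne c$. Let $J$ contain $c$ and every $a$ for which the answer is $a$. Pieces in $J$ have probability at least $\delta^7$. Each other piece has probability at most $\delta^2$. If $J=\{c\}$, case (i) holds. Assume otherwise.

*Step 2: calibrating a piece.* Fix $a\in J$ and another piece $a'\in J$, taking $a'=c$ when $a\ne c$. For $b\ne a$, put
$$\Delta_b=u_a-u_b,\qquad k_b=\frac{p_{a'}}{p_a}\,\mathbb E_{a'}[u_b-u_a].$$
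On $\Omega_a$ we have $\Delta_b\in[g,1]$. Also $k_b\le\delta^{-7}$ and $k_{a'}\ge\delta^8$. Let $B=\{b:k_b>0\}$. For a positive function $f$ on $\Omega_a$, define
$$\Gamma(f)=\min_{b\in B}\frac{\mathbb E_a[f\Delta_b]}{k_b}.$$

Write $(f,t)$ for the query $f\mathbf 1_{\Omega_a}+t\mathbf 1_{\Omega_{a'}}$. Under this query, the advantage of $a$ over $b$ is $p_a(\mathbb E_a[f\Delta_b]-tk_b)$. Therefore:

- answer $a$ implies $t\le\Gamma(f)$;
- answer $b\ne a$ implies $b\in B$ and $t\ge\mathbb E_a[f\Delta_b]/k_b\ge\Gamma(f)$.

Set $\tau=\delta^{20}$ and $\zeta=\tau^2/(2n)$. For each $b\ne a$, we have $\Gamma(1/\Delta_b)\in[\delta^8,\delta^{-9}]$. Binary search with $O(\log(1/\delta))$ queries finds $t_b<t_b'\le e^\zeta t_b$ such that $(1/\Delta_b,t_b)$ has answer $a$ and $(1/\Delta_b,t_b')$ has a different answer, $\operatorname{next}(b)\in B$.

For the analysis, define $\psi(b)=\mathbb E_a\ln\Delta_b-\ln k_b$ on $B$. Jensen's inequality gives, for all $b,b'\in B$ and positive $h$,
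$$\frac{\mathbb E_a[h\Delta_{b'}/\Delta_b]}{k_{b'}}\ge\frac1{k_b}\exp\big(\mathbb E_a\ln h+\psi(b')-\psi(b)\big).\tag{4}$$
Apply this with $h=1$ and $b'=\operatorname{next}(b)$, and use $t_b\le\Gamma(1/\Delta_b)\le1/k_b$. For every $b\in B$,
$$\psi(\operatorname{next}(b))-\psi(b)-\zeta\le\ln(t_bk_b)\le0.\tag{5}$$
Thus each application of $\operatorname{next}$ raises $\psi$ by at most $\zeta$.

Let $C\subseteq B$ be the set of actions on cycles of $\operatorname{next}$. The sender knows $C$. Going around the cycle through $b\in C$ gives $\psi(b)\le\psi(\operatorname{next}(b))+(n-1)\zeta$. By (5),
$$e^{-\tau^2/2}\le t_bk_b\le1\qquad\text{for all }b\in C.\tag{6}$$
Following $\operatorname{next}$ from a minimizer of $\psi$ also reaches some $b^*\in C$ with
$$\psi(b^*)\le\min_B\psi+\tau^2/2.\tag{7}$$

*Step 3: performing a test.* Given $\phi$, choose any remaining $b\in C$. Make the two queries
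$$\Big(\frac{1\pm\tau\phi}{\Delta_b},\ e^{-2\tau^2}t_b\Big).$$
If one has answer $a$, then for that sign (6) gives
$$1\pm\tau\mathbb E_a\phi\ge e^{-2\tau^2}t_bk_b\ge1-3\tau^2.$$
So $\pm\mathbb E_a\phi\ge-3\tau$, which completes a test with tolerance $3\tau\le\delta$. If neither answer is $a$, permanently delete $b$ from $C$ and try again.

The action $b^*$ is never deleted. Choose the sign for which $\pm\mathbb E_a\phi\ge0$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\mathbb E_a\ln(1\pm\tau\phi)\ge-\tau^2$. Then (4), (6), and (7) give
$$\Gamma\Big(\frac{1\pm\tau\phi}{\Delta_{b^*}}\Big)\ge e^{-3\tau^2/2}t_{b^*}>e^{-2\tau^2}t_{b^*}.$$
That query must have answer $a$. Every test therefore finishes, and deletions cost at most $2n$ queries per piece in total.

*Step 4: weighing the pieces.* For $a\in J\setminus\{c\}$, choose $b$ in its set $C$. By definition,
$$p_a/p_c=w/k_b,\qquad\text{where }w=\mathbb E_c[u_b-u_a].$$
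From (6) and $t_b\le\delta^{-9}$ we get $k_b\ge\delta^9/2$, so $w\ge\delta^{16}/2$.

Bisect over $y\in[-1,1]$, testing $(u_b-u_a-y)/2$ on piece $c$ with tolerance $3\tau$. After $O(\log(1/\delta))$ tests this gives $\hat w$ with $|\hat w-w|\le7\tau$. By (6), $t_b\hat w$ estimates $p_a/p_c$ with relative error at most $\delta^2$. Normalize these estimates, with weight $1$ for $c$, to obtain $\mu$. Then
$$\sum_a|\mu_a-p_a|\le3\delta^2+2n\delta^2\le\delta.\qquad∎$$

**Searching for the Multipliers.** We use three standard facts. Let $\xi$ be uniform on a convex body in $\mathbb R^d$, with mean zero and identity covariance.

- Always $\|\xi\|\le d+1$ (Kannan, Lovász, and Simonovits, 1995).
- Every halfspace whose boundary contains the origin has probability at most $1-1/e$ (Grünbaum, 1960).
- For every unit vector $q$, the density of $\langle q,\xi\rangle$ is at most $1$ (Lovász and Vempala, 2007).

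The last two imply $\Pr[\langle q,\xi\rangle\le1/10]<3/4$.

**Lemma 3.4.** There is an absolute constant $C_0$ with the following property. Suppose case (ii) of Lemma 3.3 holds with $\delta=\min\{g,(\epsilon\gamma/n)^{C_0}\}$. Then $O(n^4\log n\cdot\log(n/\epsilon\gamma))$ sign tests find $\lambda\in\Lambda$ with $L(\lambda)\le L^*+\alpha$.

*Proof.* Each requirement on $\delta$ below asks that it be at most a fixed power of $\epsilon\gamma/n$. These requirements determine $C_0$.

Let $L_a(\lambda)=\mathbb E_a\ell(\lambda,\cdot)$, so $|L-\sum_{a\in J}\mu_aL_a|\le\delta M$. A sign test sees only one piece, so we introduce a separate upper bound $y_a$ for each $L_a$. We work in the box $\mathcal B=\Lambda\times[0,M+1]^J$, of dimension $d\le n^2$. The target set is
$$Z=\Big\{(\lambda,y)\in\mathcal B:\ y_a\ge L_a(\lambda)+\frac\alpha8\ \text{ for all }a\in J,\quad\langle\mu,y\rangle\le L^*+\frac\alpha2\Big\}.$$

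If $\delta M\le\alpha/8$, then $Z$ contains a cube of side $r=\alpha/(16n)$. To see this, let $\lambda$ range over a cube of that side in $\Lambda$ containing a minimizer $\lambda^*$. Each $L_a$ varies by at most $2nr=\alpha/8$ there. Let $y_a$ range over $L_a(\lambda^*)+\alpha/4+[0,r]$.

*The iteration.* Maintain a convex body $\mathcal K$, initially $\mathcal B$. Let $z=(\lambda,y)$ be its centroid and $Q$ the symmetric square root of its covariance matrix. For each $a\in J$, test $(\ell(\lambda,\cdot)-y_a)/(M+1)$ on piece $a$.

*Case 1: every test returns "$\le\delta$".* Record $z$ as a candidate. It satisfies
$$L(\lambda)\le\langle\mu,y\rangle+\delta(2M+1)\le\langle\mu,y\rangle+\alpha/2.\tag{8}$$
Keep the points $(\lambda',y')\in\mathcal K$ with $\langle\mu,y'\rangle\le\langle\mu,y\rangle$.

*Case 2: some piece $a$ returns "$\ge-\delta$".* Then $L_a(\lambda)-y_a\ge-\delta(M+1)\ge-\alpha/8$. Let $w$ be the gradient of $(\lambda,y)\mapsto L_a(\lambda)-y_a$ at $z$. Convexity gives
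$$\langle w,z'-z\rangle\le0\qquad\text{for all }z'\in Z.\tag{9}$$
Let $q=Qw/\|Qw\|$. Below we compute a unit vector $\hat q$ such that
$$\|\hat q-q\|\le\frac1{10(d+1)}\qquad\text{whenever }Z\subseteq\mathcal K.\tag{10}$$
Keep the points $z+Q\xi\in\mathcal K$ with $\langle\hat q,\xi\rangle\le1/10$. If $Z\subseteq\mathcal K$, then (9), (10), and $\|\xi\|\le d+1$ show that this cut keeps all of $Z$.

*Computing $\hat q$.* We have $w=\mathbb E_a[w_\omega]$ for known vectors $w_\omega$ of norm at most $3n$. Also $\|w\|\ge1$, because its $y_a$-coordinate is $-1$. Testing
$$\phi(\omega)=\frac{\langle Qw_\omega,\xi\rangle}{3n\|Q\|\|\xi\|}$$
determines the sign of $\langle q,\xi\rangle$ up to error $\nu\|\xi\|$, where $\nu=3n\delta\|Q\|\|Q^{-1}\|$.

The diameter of $\mathcal B$ gives $\|Q\|\le n(M+1)$. When $Z\subseteq\mathcal K$, the body contains a ball of radius $r/2$, so $\|Q^{-1}\|\le2(d+1)/r$. For large enough $C_0$ we then have $\nu\le(10d)^{-4}$. Proceed in three stages:

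1. Test each coordinate, and orient the coordinate vectors $e_i$ so that $q_i:=\langle q,e_i\rangle\ge-\nu$.
2. Scan the coordinates, replacing the current leader $j$ by $i$ whenever the test of $e_i-e_j$ returns "$\ge$". The final leader satisfies $q_j\ge\max_iq_i-2d\nu\ge1/(2\sqrt d)$.
3. Each ratio $q_i/q_j$ lies in $[-2,2]$. Estimate it within $1/(100d^2)$ by bisection over $t$, testing $e_i-te_j$. Each comparison is accurate to $6\sqrt d\,\nu$.

Set the $j$th ratio to $1$ and normalize the vector of ratios. This gives (10) with $O(d\log d)$ tests. The procedure returns a unit vector within the same number of tests even if $Z\not\subseteq\mathcal K$.

*Termination.* Every cut retains at most $3/4$ of the volume. After $O(d\log((M+1)/r))$ iterations the volume is below $r^d$, so some cut has removed a point of $Z$. The first such cut belongs to Case 1. Its candidate therefore has $\langle\mu,y\rangle<L^*+\alpha/2$.

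Return the recorded candidate with the smallest $\langle\mu,y\rangle$. By (8), it has $L(\lambda)\le L^*+\alpha$. The total number of tests is $O(d^2\log d\cdot\log(n/\epsilon\gamma))$. ∎

**Putting It All Together.**

**Theorem 3.5.** For every game and all $\epsilon,\gamma\in(0,1/2]$ and $g\in(0,1]$, there is a deterministic querying policy that makes
$$O\Big(n^4\log n\cdot\log\frac n{\epsilon\gamma g}\Big)$$
queries and, for every belief, obtains payoff at least
$$\mathrm{OPT}_\gamma-\epsilon-n\beta/\gamma.$$
Here $\beta$ is the probability of states whose best action has gap below $g$. In particular, the last term vanishes if every state has gap at least $g$.

*Proof.* Stop with an arbitrary messaging policy if the budget runs out or a step cannot be executed. The guarantee is vacuous when $\beta=1$, so assume $\beta<1$.

Let $p'$ be $p$ conditioned on $\Omega'=\bigcup_a\Omega_a$. Slices supported on $\Omega'$ have the same best responses under $p$ and $p'$. We can therefore apply Lemma 3.3 to $p'$, with $\delta$ as in Lemma 3.4 and $C_0$ large enough that $\delta\le\epsilon\gamma/2$.

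In case (i), reveal whether the state lies in $\Omega_c$. This earns at least $\mathbb E[\mathbf 1_{\Omega_c}v_c]$. For slices satisfying (1) and $a\ne c$,
$$\gamma\,\mathbb E[x_a]\le\mathbb E[x_a(u_a-u_c)]\le\mathbb E[x_a\mathbf 1_{\Omega\setminus\Omega_c}].$$
Since $p(\Omega\setminus\Omega_c)\le\delta+\beta$, it follows that $\mathrm{OPT}_\gamma\le\mathbb E[\mathbf 1_{\Omega_c}v_c]+2(\delta+\beta)/\gamma$. This proves the claim.

In case (ii), obtain $\lambda$ from Lemma 3.4. Use $\sigma^\lambda$ on $\Omega'$ and a separate message elsewhere. With $L$ computed under $p'$, Lemma 3.2 gives payoff at least $(1-\beta)(L(\lambda)-\epsilon)$. Every score is at most $n/\gamma$, so Lemma 2.3 gives
$$\mathrm{OPT}_\gamma\le(1-\beta)L(\lambda)+n\beta/\gamma.\qquad∎$$

**Corollary 3.6.** Suppose every type has slack at least a known $\rho>0$. Then $O(n\log n/(\epsilon^3\rho^2))$ queries secure $\mathrm{OPT}-\epsilon$ against every type. If every state also has gap at least $g$, then $O(n^4\log n\cdot\log(n/\epsilon\rho g))$ queries suffice. For any prior over these types, no querying policy with any budget earns more than $\epsilon$ above either policy.

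*Proof.* Apply Theorems 3.1 and 3.5 with loss $\epsilon/2$ and $\gamma=\epsilon\rho/2$, and use Lemma 2.4. ∎

### 3.3 Extensions

**Continuous states.** The proofs above use only expectations of bounded functions. The query and payoff bounds hold unchanged on any measurable state space with measurable utilities.

**Approximate responses.** Suppose the oracle and the receiver share a scale-invariant response rule that is only $\gamma/2$-optimal at each posterior. Inequality (3) still holds, and hence so does Theorem 3.1.

**Repeated play.** In the model of Li and Lin (2025), the sender meets $T$ myopic receivers with the same unknown belief and observes each message and response. They obtain regret $O((W/p_0)\log T)$, up to parameters inside the logarithm. Here $p_0\le1/W$ is a lower bound on the probability of each state.

**Corollary 3.7.** Suppose every state has gap at least $g$, the belief has known slack $\rho$, and each nonempty piece has probability at least $m_0$. Then the sender can achieve expected regret
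$$O\Big(\frac{n^4\log n}{gm_0}\log\frac{nT}{\rho g}\Big).$$

*Proof.* Run the second policy of Corollary 3.6 with $\epsilon=1/T$, and then use its output. Each query has the form $f\mathbf 1_{\Omega_a}+t\mathbf 1_{\Omega_{a'}}$ with $f\in[1/2,2/g]$. Rescaled to have maximum $1$, this slice is sent with probability at least $gm_0/4$. Offering it until it is sent answers the query in at most $4/(gm_0)$ expected periods. ∎

## 4 Lower Bounds

### 4.1 Partition Queries

A *partition query* divides the types into at most $n$ arbitrary cells and reveals the cell containing the true type. Simulation queries are a special case.

**Theorem 4.1.** There is an absolute constant $\gamma_0>0$ such that the following holds for all $n\ge8$ and $0<\gamma\le\gamma_0$. There is an $n$-action game with gap at least $1/4$ in every state, and a prior over beliefs, such that $\mathrm{OPT}_\gamma\ge1/2$ for every belief. Any policy with expected payoff at least $3/8$ needs a budget of
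$$\Omega\left(\frac{n\min\{n,\gamma^{-2}\}}{\log n}\,\log\Big(2+\frac1{\gamma\sqrt n}\Big)\right)$$
partition queries. This holds for randomized policies and any finite number of messages.

The construction rewards the sender only when the posterior on a block of states is nearly uniform. To arrange this, her slice must approximately invert the unknown probabilities.

*Proof.* Set $c_0=2^{-40}/320$ and $\gamma_0=c_0/2$. Let $m\ge2$ be the largest power of two not exceeding $\min\{n/4,(c_0/\gamma)^2\}$. Put $k=n-3m+2\ge n/4+2$. Let $H$ be an $m\times m$ Hadamard matrix whose first column is all ones.

*The game.* States are pairs $(j,i)\in[k]\times[m]$, and $j$ is the *block*. We specify the receiver's utilities in $[-2,2]$ and then apply the map $u\mapsto(u+2)/4$. There are three kinds of actions.

| Action | Number | Receiver's utility in state $(j,i)$ |
|---|---|---|
| Target $j'$ | $k$ | $4\gamma$ if $j'=j$, otherwise $-1$ |
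| Bet $(\pm,r)$, for $2\le r\le m$ | $2(m-1)$ | $\pm H_{ir}$ |
| Guess $i'$ | $m$ | $2$ if $i'=i$, otherwise $-2$ |

The correct guess is best in each state, with gap at least $1/4$ after rescaling. The sender earns $1$ if the receiver takes the target of the true block, and $0$ otherwise.

Draw weights $q_{ji}$ independently and uniformly from $[1,2]$, and let $p(j,i)$ be proportional to $q_{ji}$. An informed sender can recommend target $j$ with probability $1/q_{ji}$ in state $(j,i)$. The posterior is then uniform on block $j$, where every other action has nonpositive unscaled utility. Hence $\mathrm{OPT}_\gamma\ge km/\sum_{j,i}q_{ji}\ge1/2$.

*One message.* Fix a slice $x$ and a block $j$. Put $w_i=q_{ji}x(j,i)$ and $\bar w=\frac1m\sum_iw_i$. Suppose $\bar w>0$ and $x$ induces target $j$. Outside block $j$, every bet is at least as good as this target. Therefore
$$\Big|\sum_iw_iH_{ir}\Big|\le4\gamma m\bar w\qquad\text{for }r=2,\dots,m.$$
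Orthogonality of the columns gives $\sum_i(w_i-\bar w)^2\le16\gamma^2m^2\bar w^2$. With $\vartheta=8\gamma\sqrt m$, at least $3m/4$ indices satisfy
$$|w_i-\bar w|\le\vartheta\bar w.$$
Say that $x$ *fits* block $j$ if $\bar w>0$ and this last property holds. Fitting depends only on $x$ and the weights in block $j$.

Fix a set of $\lceil3m/4\rceil$ indices, and condition on one of their weights. For all these indices to satisfy the displayed inequality, each remaining $\ln q_{ji}$ must lie in a specified interval of length
$$2\ln\frac{1+\vartheta}{1-\vartheta}\le5\vartheta.$$
There are at least $m/2$ remaining variables. They are independent, with densities at most $2$. A union bound over index sets gives
$$\Pr[x\text{ fits }j]\le2^m(10\vartheta)^{m/2}=(320\gamma\sqrt m)^{m/2}=:\pi\le2^{-40}.$$

*One messaging policy.* For a fixed $\sigma$, define
$$Y_j=\sum_{x\in\sigma:\ x\text{ fits }j}\ \frac1m\sum_ix(j,i).$$
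The $Y_j$ are independent, lie in $[0,1]$, and have mean at most $\pi$. Since $p(j,i)\le2/(km)$, we have $U(\sigma)\le\frac2k\sum_jY_j$.

If $U(\sigma)\ge1/4$, then at least $k/16$ blocks have $Y_j\ge1/16$. Markov's inequality and a union bound give
$$\Pr[U(\sigma)\ge1/4]\le2^k(16\pi)^{k/16}\le\pi^{k/32}.$$

*The querying policy.* Fix the policy's coins so that its expected payoff is still at least $3/8$. Its payoff is then at least $1/4$ with probability at least $1/8$. With budget $K$ it outputs one of at most $n^K$ messaging policies, so
$$n^K\pi^{k/32}\ge1/8.$$
Since $k\ge4$ and $\pi\le2^{-40}$, this implies $n^K\ge\pi^{-k/80}$. Hence
$$K\ln n\ge\frac{km}{160}\ln\frac1{320\gamma\sqrt m}.$$
The last logarithm is at least $40\ln2$ and at least $\ln(1/(320\gamma\sqrt n))$. Also $km=\Omega(n\min\{n,\gamma^{-2}\})$, which completes the proof. ∎

For fixed $\epsilon\le1/8$ and $n^{-1/2}\le\gamma\le\gamma_0$, Theorem 3.1 is therefore optimal within a factor $O(\log^2n)$. For fixed $n\ge8$, the logarithmic dependence on $1/\gamma$ in Theorem 3.5 is also necessary.

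### 4.2 Beyond Known Utilities

**Proposition 4.2.** Suppose the receiver's utility may depend on his type. There are two-action games with a known belief and $W+1$ states in which expected loss at most $1/10$ relative to $\mathrm{OPT}_{1/250}$ requires $\Omega(W)$ simulation queries.

*Proof.* One *good* state has probability $0.02$, and $W$ *ordinary* states share the rest equally. The sender earns $1$ for acceptance and $0$ for rejection. The receiver gets $1/2$ from rejecting, and accepting gains him a further $1/2$ in the good state. Each ordinary state is independently *cheap* or *costly* with equal probability. Accepting loses him $0.018$ in a cheap state and $1/2$ in a costly state.

With probability $1-e^{-\Omega(W)}$, cheap states have total mass at least $0.45$. Pooling exactly this much with the good state gives $\mathrm{OPT}_{1/250}\ge0.47$.

Fix a messaging policy. In any accepted message, the costly mass is at most the good mass, and the ordinary mass is at most the good mass divided by $0.036$. The second condition does not depend on the type. Let $y$ be the sum of all slices satisfying it. Then $y$ has ordinary mass at most $5/9$, and the sender earns at most $0.04$ plus the cheap mass of $y$.

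This cheap mass is a sum of independent terms in $[0,1/W]$, with mean at most $5/18$. By Hoeffding's inequality, the payoff exceeds $0.34$ with probability $e^{-\Omega(W)}$. Fixing the sender's coins and taking a union bound over her $2^K$ possible outputs proves the claim. ∎

The same example shows why the belief must be correct. Give every ordinary state the known loss $1/2$, and let the receiver mistakenly scale the probabilities of cheap states by $0.036$. All responses and sender payoffs are unchanged, so approaching the informed sender's payoff again takes $\Omega(W)$ queries.

## 5 Conclusions and Future Research

With known utilities and a correct belief, the number of simulations needed to match the margin benchmark can be bounded independently of the numbers of states and types. For small constant loss, we determined it up to logarithmic factors at all small margins above $n^{-1/2}$. With a gap in each state, the dependence on the margin and the loss is logarithmic.

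Three questions remain. At inverse-polynomial margins, our bounds leave the worst-case exponent of $n$ between two and four. We do not know whether the near-tie term in Theorem 3.5 can be removed. Finally, Proposition 4.2 uses an unstructured family of utilities, and it would be useful to identify structured families for which the number of queries remains independent of the state space.
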